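\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tg}{\tilde\gamma}
\newcommand{\td}{\tilde\delta}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{A sharp scale-free convergence condition for iterative thresholding with functional feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Null space tuning with hard thresholding and functional feedbacks (AdptNST+HT+$f$-FB) keeps $f(k)$ indices at iteration $k$. Han, Li and Song proved its convergence under the condition $2\gamma^2+\delta^2<1$ on the preconditioned and ordinary restricted isometry constants. No $M\times N$ matrix with $M\le0.29N$ satisfies this condition. We show that, when $f$ grows suitably, it can be replaced by $\tg^2+\td^2<1$, where $\tg\le\gamma$ and $\td\le\delta$ depend only on restricted condition numbers. The new condition allows $\gamma$ to be arbitrarily close to $1$, and the linear rate does not depend on $M/N$. It is also sharp: if $\tg^2+\td^2>1$, the algorithm can fail on a $2$-sparse signal for every $f$. A rule for $f$ that does not use the sparsity $s$ recovers all $s$-sparse signals with $O(s)$ indices, and hence from $O(s\ln(eN/s))$ Gaussian measurements. In contrast, the schedules $f(k)=k$ and $f(k)=k^2$ can need order $s\ln^2s$ indices, however small $\tg$ and $\td$ are.
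\end{abstract}

\section{Introduction}

In compressed sensing \cite{Donoho,CT}, a vector $x\in\mathbb{C}^N$ with at most $s$ nonzero entries is to be reconstructed from
\begin{equation}\label{model}
y=Ax+e,
\end{equation}
where $A\in\mathbb{C}^{M\times N}$ has full row rank, $M$ is much smaller than $N$, and $e$ is a measurement error. Convex relaxation succeeds under conditions on the restricted isometry (RIP) constants $\delta_n$. Suitably scaled Gaussian matrices meet these conditions with $M$ of order $s\ln(eN/s)$ \cite{FR}.

Greedy methods have guarantees of the same kind. Orthogonal matching pursuit needs $O(s)$ iterations under the RIP \cite{Zhang}. Iterative hard thresholding converges if $\delta_{3s}<(\sqrt5-1)/2$ \cite{ZL}, and hard thresholding pursuit if $\delta_{3s}<1/\sqrt3$ \cite{Foucart}. The graded version of the latter dispenses with the knowledge of $s$ \cite{BFH}. Keeping more than $s$ indices weakens such conditions considerably \cite{JTK,SL,AS}. In these works a single loss function governs both the selection of indices and the fitting of coefficients. Other search directions have been analyzed under a restricted biorthogonality property \cite{LBJ}, or with a step size in a prescribed window \cite{MZ}.

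Null space tuning with hard thresholding and feedback (NST+HT+FB) is due to Li, Liu and Mi \cite{LLM}. It has no step size, and selects indices after projecting onto the solution set of $Az=y$. Han, Li and Song \cite{HLS} let the number of selected indices be a function $f(k)$, which gives the following algorithm.

\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 1}\quad AdptNST+HT+$f$-FB \cite{HLS}\\
\hline
Start from $u^0=0$, $T_0=\emptyset$, $f(0)=0$. For $k=1,2,\ldots$:\\
\qquad $x^k=u^{k-1}+A^*(AA^*)^{-1}(y-Au^{k-1})$;\\
\qquad $T_k=$ indices of the $f(k)$ largest moduli of $x^k$, with ties broken arbitrarily;\\
\qquad $u^k_{T_k}=x^k_{T_k}+(A_{T_k}^*A_{T_k})^{-1}A_{T_k}^*A_{T_k^c}x^k_{T_k^c}$,\quad $u^k_{T_k^c}=0$.\\[2pt]
\hline
\end{tabular}
\end{center}
Because $Ax^k=y$, the vector $u^k$ is the least squares solution supported on $T_k$.

Let $\gamma_n$ be the preconditioned restricted isometry (P-RIP) constant, that is, the RIP constant of $B=(AA^*)^{-1/2}A$. For $f\equiv s$, convergence was proved in \cite{LLM} under $\delta_{2s}+\sqrt2\gamma_{3s}<1$. This was relaxed to $\delta_{2s}^2+2\gamma_{3s}^2<1$ in \cite{HLSW}, which also treats $f(k)=k$. The main theorem of \cite{HLS} gives a contraction of the error for general $f(k)\ge s$, provided that
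\begin{equation}\label{old}
2\gamma_{s+f(k-1)+f(k)}^2+\delta_{s+f(k)}^2<1 .
\end{equation}
We know of no weaker published condition for Algorithm 1. A version for jointly sparse signals appears in \cite{HLL}.

These conditions exclude strong undersampling. The squared column norms of $B$ add up to $M$, so $\gamma_n\ge1-M/N$, and \eqref{old} forces
\[
M/N>1-1/\sqrt2>0.29,
\]
even for $s=1$. On sparse vectors the projection behaves like a gradient step of length about $M/N$, and $\gamma_n$ penalizes this short step. Moreover, indices are selected with $B^*B$ while coefficients are fitted with $A^*A$, so the usual descent arguments for short steps do not apply.

This article shows that growth of $f$ compensates for the short step. We use constants $\td_n$ and $\tg_n$ that are unchanged when $A$ or $B$ is rescaled, and we leave the three steps of Algorithm 1 as they are. The contributions are as follows.
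\begin{itemize}
\item If the increments of $f$ are at least $s$, then $2\tg_n^2+\td_n^2<1$ gives linear convergence, robustness to noise and finite termination. With faster growth, the coefficient $2$ decreases to $1$ (Theorem \ref{main}).
\item A rule for $f$ that does not involve $s$ needs constants of order $O(s)$ only. In the undersampled regime it works whenever $\tg_n^2+\td_n^2<1$ (Theorem \ref{tuned}). For Gaussian matrices, $M=O(s\ln(eN/s))$ then suffices (Corollary \ref{gauss}).
\item No choice of $f$ gives a guarantee when $\tg_n^2+\td_n^2>1$ (Theorem \ref{sharp}), and the growing schedules tested in \cite{HLS} do not attain the order $O(s)$ (Theorem \ref{slow}).
\end{itemize}
The main tool is Lemma \ref{two}, which compares two feedback steps with different supports. It yields a Lyapunov function combining the error and the residual.

Throughout, $S$ is the support of $x$, $|S|\le s$, and $\|\cdot\|$ is the Euclidean or spectral norm. The restriction of a vector $v$ to an index set $T$ is $v_T$, the corresponding column submatrix of $A$ is $A_T$, and $T^c$ is the complement of $T$.

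\section{Main results}
\subsection{Properties characterized via scale-free RIP (P-RIP)}

\begin{definition}
For a matrix $Z$, let $\ell_n(Z)$ and $L_n(Z)$ be the minimum and maximum of $\|Zv\|^2$ over $n$-sparse unit vectors $v$. The RIP constant \cite{CT} and the P-RIP constant \cite{LLM} of $A$ are
\[
\delta_n=\max\{1-\ell_n(A),\,L_n(A)-1\},\qquad \gamma_n=1-\ell_n(B).
\]
\end{definition}

\begin{definition}
The scales $a_n,\mu_n$ and the scale-free constants $\td_n,\tg_n$ are determined by
\[
[\ell_n(A),L_n(A)]=a_n[1-\td_n,1+\td_n],\qquad
[\ell_n(B),L_n(B)]=\mu_n[1-\tg_n,1+\tg_n].
\]
\end{definition}

Since $\ell_n(B)\le M/N\le L_n(B)\le1$, we have $0<\mu_n\le1$ and
\begin{equation}\label{compare}
\td_n\le\delta_n,\qquad \tg_n\le\frac{\gamma_n}{2-\gamma_n},\qquad
\mu_n(1-\tg_n)\le\frac MN\le\mu_n(1+\tg_n).
\end{equation}
We fix an order $n$, omit it as a subscript when convenient, and put
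\[
\nu=\frac{2\mu}{1+\mu},\qquad \chi_0=\max\{1,2\nu\},\qquad
\E=\max\Big\{\frac{\|e\|}{\sqrt a},\ \frac{\|(AA^*)^{-1/2}e\|}{\sqrt\mu}\Big\}.
\]
Thus $\chi_0\le2$ always, and $\chi_0=1$ when $\mu\le1/3$. Dividing $A,y,e$ by $\sqrt a$ changes neither the iterates nor $\td,\tg,\mu,\E$. In the lemmas and proofs of this section we therefore assume $a=1$. We also assume $\td,\tg<1$.

\begin{lemma}\label{basic}
For $u\in\mathbb{C}^N$, put
\[
h=x-u,\qquad p=A^*(y-Au),\qquad w=\mu^{-1}A^*(AA^*)^{-1}(y-Au)-h .
\]
If $U$ contains the support of $h$ and $|U|\le n$, then
\[
\|(p-h)_U\|\le\td\|h\|+\sqrt2\,\E,\qquad
\|w_U\|\le\tg\|h\|+\sqrt2\,\E,\qquad
\|y-Au\|\le\sqrt2\|h\|+\E .
\]
\end{lemma}

\begin{proof}
We have $y-Au=Ah+e$ and
\[
(p-h)_U=(A_U^*A_U-I)h_U+A_U^*e,\qquad
w_U=(\mu^{-1}B_U^*B_U-I)h_U+\mu^{-1}B_U^*(AA^*)^{-1/2}e .
\]
The matrices acting on $h_U$ have norms at most $\td$ and $\tg$. Also $\|A_U\|^2\le2$ and $\|B_U\|^2\le2\mu$.
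\end{proof}

For $\lambda=0$, the next lemma is the least squares estimate used in \cite{Foucart,HLS}. We shall need it for $\lambda>0$.

\begin{lemma}\label{two}
Let $u,u'$ be the least squares solutions supported on $T,T'$, where $|S\cup T\cup T'|\le n$. Put $h'=x-u'$, $F=\|y-Au\|^2$, $F'=\|y-Au'\|^2$, $D=T\setminus T'$ and $Q=S\setminus(T\cup T')$. Then, for every $\lambda\ge0$,
\[
\|h'\|^2+\lambda(F'-F)\le\big(\td\|h'\|+\sqrt2\,\E\big)^2+\|x_Q\|^2+\frac2{2+\lambda}\|(x+\lambda u)_D\|^2 .
\]
\end{lemma}

\begin{proof}
Let $U=S\cup T\cup T'$, $p=A^*(y-Au)$ and $p'=A^*(y-Au')$. The normal equations give $p_T=0$ and $p'_{T'}=0$. The set $U\setminus T'$ is the disjoint union of $D$ and $Q$, and $h'=x$ there. Hence
\begin{equation}\label{e1}
\|h'\|^2=\|(p'-h')_U\|^2+2\re\langle p'_{D\cup Q},x_{D\cup Q}\rangle-\|p'_{D\cup Q}\|^2 .
\end{equation}
Expanding $F=\|(y-Au')+A(u'-u)\|^2$ gives
\[
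F'-F=2\re\langle p'_D,u_D\rangle-\|A(u'-u)\|^2 .
\]
Since $p'_D=(p'-p)_D=A_D^*A(u-u')$ and $\|A_D\|^2\le2$, it follows that
\begin{equation}\label{e2}
F'-F\le2\re\langle p'_D,u_D\rangle-\tfrac12\|p'_D\|^2 .
\end{equation}
Add $\lambda$ times \eqref{e2} to \eqref{e1}. The terms on $Q$ and on $D$ satisfy
\begin{align*}
2\re\langle p'_Q,x_Q\rangle-\|p'_Q\|^2&\le\|x_Q\|^2,\\
2\re\langle p'_D,(x+\lambda u)_D\rangle-(1+\lambda/2)\|p'_D\|^2&\le(1+\lambda/2)^{-1}\|(x+\lambda u)_D\|^2 .
\end{align*}
Lemma \ref{basic} bounds the remaining term $\|(p'-h')_U\|^2$.
\end{proof}

The following notation describes iteration $k$. Write $h^k=x-u^k$ and $F_k=\|y-Au^k\|^2$. Let $u=u^{k-1}$, and let $h=h^{k-1}$ and $w$ be as in Lemma \ref{basic}. With $\Lambda=(1-\mu)/\mu$, the tuning step reads
\begin{equation}\label{zeta}
\zeta:=x^k/\mu=x+\Lambda u+w .
\end{equation}
In particular, $\zeta=x+w=h+w$ outside $T_{k-1}$. The set $U=S\cup T_{k-1}\cup T_k$ contains the four disjoint sets
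\[
D=T_{k-1}\setminus T_k,\quad Q=S\setminus(T_{k-1}\cup T_k),\quad
P=(T_k\setminus T_{k-1})\cap S,\quad J=T_k\setminus(T_{k-1}\cup S).
\]
They consist of the dropped, the still missing, the new correct and the new wrong indices, respectively. The loss caused by thresholding is measured by
\[
\Gamma_k=\|(\zeta-w)_Q\|^2+\nu\|(\zeta-w)_D\|^2=\|x_Q\|^2+\nu\|(x+\Lambda u)_D\|^2 .
\]

\begin{lemma}\label{lyap}
Let $0<\eps<1$ and $1\le\chi\le2$ satisfy $\chi\tg^2+\td^2\le1-\eps$. Put
\[
\rho=1-\frac{\eps^2}{192},\qquad \lambda=\min\Big\{\Lambda,\frac{16}\eps\Big\},\qquad
V_k=\Big(1-\td^2-\frac\eps4\Big)\|h^k\|^2+\lambda F_k .
\]
If $|S\cup T_k|\le n$, then
\begin{equation}\label{equiv}
\tfrac34\eps\|h^k\|^2\le V_k\le\big(72\|h^k\|^2+32\E^2\big)/\eps .
\end{equation}
If $|U|\le n$ at iteration $k$, and $R_k$ is a number with
\begin{equation}\label{loss}
\Gamma_k\le\chi\|w_U\|^2+\tfrac\eps4\|h^{k-1}\|^2+R_k,
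\end{equation}
then $V_k\le\rho V_{k-1}+R_k+97\E^2/\eps$.
\end{lemma}

\begin{proof}
The bounds \eqref{equiv} follow from $1-\td^2\ge\eps$ and $F_k\le4\|h^k\|^2+2\E^2$. Next we claim that
\begin{equation}\label{convex}
\frac2{2+\lambda}\|(x+\lambda u)_D\|^2\le\nu\|(x+\Lambda u)_D\|^2+\frac\eps8\|h^k\|^2 .
\end{equation}
If $\lambda=\Lambda$, this holds because $2/(2+\Lambda)=\nu$. Otherwise $\lambda=16/\eps$ and $t=\lambda/\Lambda<1$. By convexity,
\[
\|(x+\lambda u)_D\|^2\le t\|(x+\Lambda u)_D\|^2+(1-t)\|x_D\|^2 .
\]
Now $2t/(2+\lambda)=2/(2/t+\Lambda)\le\nu$, $2/(2+\lambda)\le\eps/8$ and $x_D=h^k_D$. This proves \eqref{convex}.

Young's inequality and Lemma \ref{basic} give
\[
\big(\td\|h^k\|+\sqrt2\,\E\big)^2\le\Big(\td^2+\frac\eps8\Big)\|h^k\|^2+\frac{32}\eps\E^2,\qquad
\chi\|w_U\|^2\le\Big(\chi\tg^2+\frac\eps8\Big)\|h\|^2+\frac{64}\eps\E^2 .
\]
Inserting these bounds, \eqref{convex} and \eqref{loss} into Lemma \ref{two}, we obtain
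\begin{align*}
V_k&\le\lambda F_{k-1}+\Big(\chi\tg^2+\frac{3\eps}8\Big)\|h\|^2+R_k+\frac{96}\eps\E^2\\
&\le V_{k-1}-\frac{3\eps}8\|h\|^2+R_k+\frac{96}\eps\E^2 .
\end{align*}
To finish, use $\|h\|^2\ge(\eps V_{k-1}-32\E^2)/72$, which comes from \eqref{equiv}.
\end{proof}

\subsection{Convergence for prescribed functional feedbacks}

\begin{theorem}\label{main}
Let $y=Ax+e$ with $x$ $s$-sparse, let $0<\eps<1$, and let $0\le k_0<K$. Suppose that $s+f(k-1)+f(k)\le n$ for $k_0<k\le K$, and that one of the following holds for all these $k$:
\begin{enumerate}
\item[(a)] $f(k)-f(k-1)\ge d$ for some $d\ge s$; in this case put $\chi=\max\{1+s/d,\chi_0\}$.
\item[(b)] $f(k)\ge\beta\,(f(k-1)+s)$ for some $\beta\ge1$; in this case put $\chi=1+1/\beta$.
\item[(c)] $f(k)\ge f(k-1)$ and $f(k)\ge305s/(\eps\mu_n)^2$; in this case put $\chi=\chi_0$.
\end{enumerate}
If
\begin{equation}\label{new}
\chi\tg_n^2+\td_n^2\le1-\eps,
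\end{equation}
then the iterates of AdptNST+HT+$f$-FB satisfy
\begin{equation}\label{rate}
\|x-u^k\|\le\frac{10}\eps\Big(1-\frac{\eps^2}{192}\Big)^{(k-k_0)/2}\|x-u^{k_0}\|+\frac{160}{\eps^2}\,\E,\qquad k_0\le k\le K .
\end{equation}
If moreover $e=0$, then $u^k=x$ for $k_0+2ls\le k\le K$, where $l=\lceil384\eps^{-2}\ln(20\eps^{-3/2})\rceil$.
\end{theorem}

\begin{proof}
We verify \eqref{loss} with $R_k=\E^2$. Let $\sigma=\min_{j\in T_k}|\zeta_j|$. Then $|\zeta_j|\le\sigma$ on $D\cup Q$, and $\zeta_J=w_J$. Hence, for $X\subseteq D\cup Q$ and $\theta>0$,
\begin{equation}\label{cut}
|J|\sigma^2\le\|w_J\|^2,\qquad
\|(\zeta-w)_X\|^2\le(1+\theta)\big(\|w_X\|^2+\sigma^2|X|/\theta\big).
\end{equation}
Since $f(k)-f(k-1)=|J|+|P|-|D|$ and $|P|+|Q|\le s$, we also have
\begin{equation}\label{count}
|J|\ge|D|+|Q|+f(k)-f(k-1)-s .
\end{equation}

In case (a), \eqref{count} and $|Q|\le s\le d$ give $|J|\ge|D|+|Q|d/s$. Apply \eqref{cut} to $Q$ with $\theta=s/d$, and to $D$ with $\theta=1$. Then
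\[
\Gamma_k\le\chi\big(\|w_Q\|^2+\|w_D\|^2+\sigma^2|J|\big)\le\chi\|w_U\|^2 .
\]

In case (b), \eqref{count} and $|D|+|Q|\le f(k-1)+s$ give $|J|\ge\beta(|D|+|Q|)$. Apply \eqref{cut} to $D\cup Q$ with $\theta=1/\beta$. As $\nu\le1$, again $\Gamma_k\le\chi\|w_U\|^2$.

In case (c), $|D|\le|J|+s$. Apply \eqref{cut} to $Q$ with $\theta=\eps/16$, and to $D$ with $\theta=1$. This gives
\[
\Gamma_k\le\chi_0\|w_U\|^2+\frac\eps{16}\|w_U\|^2+\frac{19}\eps s\sigma^2 .
\]
Put $Z=\|h\|+\sqrt2\,\E$, so that $\|w_U\|\le Z$. On $T_k\setminus S$, \eqref{zeta} reads $\mu\zeta=-(1-\mu)h+\mu w$. Therefore $(f(k)-s)\mu^2\sigma^2\le Z^2$, and so $s\sigma^2\le\eps^2Z^2/304$. The last two terms in the display thus total at most $\eps Z^2/8\le\eps\|h\|^2/4+\E^2$.

In all three cases, Lemma \ref{lyap} yields $V_k\le\rho V_{k-1}+98\E^2/\eps$. Iterating and using \eqref{equiv}, we get
\[
\|h^k\|^2\le\frac{96}{\eps^2}\rho^{k-k_0}\|h^{k_0}\|^2+\frac{4(32+98\cdot192)}{3\eps^4}\E^2 ,
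\]
which implies \eqref{rate}.

Now let $e=0$ and $k_0+2ls\le K$. We count the entries of $x$ by magnitude, in the spirit of \cite{Zhang,BFH}. Put $k_i=k_0+il$ and $X_i=\|x_{T_{k_i}^c}\|$ for $0\le i\le2s$. Lemma \ref{two} with $T=T'$ gives $\sqrt\eps\|h^{k_i}\|\le X_i$. By \eqref{rate} started at $k_i$, and by the choice of $l$,
\[
X_{i+1}\le\|h^{k_{i+1}}\|\le\tfrac12\sqrt\eps\,\|h^{k_i}\|\le\tfrac12X_i .
\]
Every entry contributing to $X_i$ has modulus at most $X_i$. If all $X_i$ were positive, we would have
\[
2s+1\le\sum_{j\in S}\ \sum_{i:\,X_i\ge|x_j|}\frac{|x_j|^2}{X_i^2}\le\frac43s,
\]
which is false. So $h^{k_i}=0$ for some $i$, and \eqref{rate} keeps the error at zero afterwards.
\end{proof}

\begin{remark}
We always have $\chi\le2$. By \eqref{compare}, the inequality $2\gamma_n^2+\delta_n^2<1$, which is \eqref{old} with both constants at order $n$, implies $\chi\tg_n^2+\td_n^2<1$. The latter places no lower bound on $M/N$. The schedule $f(k)=k^2$ recommended in \cite{HLS} falls under (a) for $k\ge s$. Every pair with $\tg^2+\td^2<1$ is covered by (b) with $\beta$ large. When $\mu\le1/3$, it is also covered by (c), and by (a) with $d/s$ large.
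\end{remark}

\begin{remark}
Theorem \ref{main} needs $f$ to grow or to be large, so it does not treat $f\equiv s$. For any $f(k)\ge s$ and $e=0$, the argument of \cite{HLS} remains available. Combined with the standard count $|S\setminus T_k|\le(s/f(k))|T_k\setminus S|$ (compare \cite{JTK,SL}), it gives
\[
(1-\td_n^2)\|h^k\|^2\le\|x_{T_k^c}\|^2\le\big(1+s/f(k)\big)\gamma_n^2\|h^{k-1}\|^2 .
\]
This bound involves $\gamma_n$ rather than $\tg_n$. Its contraction factor is at least $1-M/N$.
\end{remark}

\subsection{A functional feedback with $O(s)$ indices}

In case (a), exact recovery of an arbitrary signal is guaranteed only after order $s^2$ indices have been selected. To reduce this to $O(s)$, we read $f(k)$ off the vector $x^k$. For a fixed $0<\omega<1$, let
\begin{equation}\label{rule}
\tau_k=\omega^{k-1}\|x^1\|_\infty,\qquad
f(k)=\max\big\{f(k-1),\ \#\{j:|x^k_j|\ge\tau_k\}\big\}.
\end{equation}
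The rule uses neither $s$ nor $\mu$. Geometrically decreasing thresholds are borrowed from continuation methods such as \cite{JJL}.

\begin{theorem}\label{tuned}
Let $0<\eps<1$ and $\sqrt{1-\eps^2/192}<\omega<1$. There is a constant $C=C(\eps,\omega)$ with the following property. Let $y=Ax+e$ with $x$ $s$-sparse, and suppose that
\[
\chi_0\tg_n^2+\td_n^2\le1-\eps\qquad\text{for some }n\ge Cs .
\]
Let $\xi\ge C\E$. Run AdptNST+HT+$f$-FB with \eqref{rule}, and stop at the first $k\ge0$ with $\|y-Au^k\|\le\sqrt{a_n}\,\xi$. Then all computed iterates satisfy
\[
f(k)\le Cs,\qquad \|x-u^k\|\le C\sqrt s\,\omega^k\|x\| .
\]
The run ends at the latest when the second bound falls below $\min_{j\in S}|x_j|$, and its output $u$ satisfies $\|x-u\|\le3\xi/\sqrt\eps$. In particular, for $e=0$ and $\xi=0$ the output is $x$.
\end{theorem}

\begin{proof}
We use Lemma \ref{lyap} with $\chi=\chi_0$. Put $t_k=\tau_k/\mu$, $\theta=\eps/16$ and $\rho_1=(\rho+\omega^2)/2$, so that $\rho<\rho_1<\omega^2$. If no iteration is executed, only the output bound in Step 4 is needed, so assume otherwise.

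Iteration $k$ is executed only if $\xi<\sqrt2\|h^{k-1}\|+\E$. In that case $h^{k-1}\ne0$ and $\E\le\sqrt2\|h^{k-1}\|/(C-1)$. For $C$ large, every executed iteration therefore satisfies
\[
\sqrt2\,\E\le\tfrac\eps4\|h^{k-1}\|,\qquad 97\E^2/\eps\le(\rho_1-\rho)V_{k-1}.
\]
Since $\tg\le1-\eps/2$, Lemma \ref{basic} then gives
\begin{equation}\label{wsmall}
\|w_{U'}\|\le(1-\eps/4)\|h^{k-1}\|\qquad\text{whenever }U'\supseteq S\cup T_{k-1},\ |U'|\le n .
\end{equation}

\emph{Step 1: one iteration.} Suppose that $|U|\le n$ at iteration $k$. Call $j\in S$ small if $\theta|x_j|\le t_k$, and let $b_k$ be the sum of $|x_j|^2$ over the small indices. Let $\sigma=\min\{t_k,\min_{j\in T_k}|\zeta_j|\}$. By \eqref{rule}, $|\zeta_j|\le\sigma$ outside $T_k$, so \eqref{cut} holds with this $\sigma$.

If $j\in Q$ is not small, then $|w_j|\ge|x_j|-t_k\ge(1-\theta)|x_j|$. Hence
\[
\|x_Q\|^2\le\|w_Q\|^2+2\theta\|x_Q\|^2+b_k .
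\]
If $j\in P$ is not small, then $\sigma^2\le t_k^2\le\theta|x_j|^2$. If $j\in P$ is small, we use instead $\sigma^2\le|x_j+w_j|^2\le(1+\theta)|w_j|^2+2|x_j|^2/\theta$. Hence
\[
|P|\sigma^2\le(1+\theta)\|w_P\|^2+\theta\|x_P\|^2+2b_k/\theta .
\]
Because $f$ is nondecreasing, $|D|\le|J|+|P|$, and \eqref{cut} gives
\[
\nu\|(\zeta-w)_D\|^2\le2\nu\big(\|w_D\|^2+\|w_J\|^2+|P|\sigma^2\big).
\]
We have $x=h$ on $P\cup Q$, and $\|w_P\|\le\|h\|$ by \eqref{wsmall}. The last three displays therefore imply
\[
\Gamma_k\le\chi_0\|w_U\|^2+4\theta\|h\|^2+5b_k/\theta .
\]
This is \eqref{loss} with $R_k=5b_k/\theta$, and Lemma \ref{lyap} yields
\begin{equation}\label{rec}
V_k\le\rho_1V_{k-1}+5b_k/\theta .
\end{equation}

\emph{Step 2: summation.} At the first iteration, $\zeta=x+w$ and $t_1=\|\zeta\|_\infty$. Applying \eqref{wsmall} to $S$ and to the sets $S\cup\{j\}$ gives
\[
\frac{\eps\|x\|}{4\sqrt s}\le t_1\le2\|x\| .
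\]
Put $v_k=V_k/t_{k+1}^2$. By \eqref{equiv}, $V_0\le73\|x\|^2/\eps$, so $v_0\le1168s/\eps^3$. Dividing \eqref{rec} by $t_{k+1}^2$ gives
\[
v_k\le\frac{\rho_1}{\omega^2}v_{k-1}+\frac5{\theta\omega^2}\frac{b_k}{t_k^2}.
\]
Each entry of $x$ contributes a geometric series to the sum of the last terms:
\[
\sum_{k\ge1}\frac{b_k}{t_k^2}=\sum_{j\in S}\ \sum_{k:\,t_k\ge\theta|x_j|}\frac{|x_j|^2}{t_k^2}\le\frac s{\theta^2(1-\omega^2)} .
\]
Since $\rho_1<\omega^2$, we may sum the recursion and apply \eqref{equiv}. If $|U|\le n$ at iterations $1,\ldots,K$, we conclude that
\begin{equation}\label{sum}
\sum_{k=0}^K\frac{\|h^k\|^2}{t_{k+1}^2}\le C_1s,
\end{equation}
where $C_1$ depends only on $\eps$ and $\omega$, and not on $K$ or $C$.

\emph{Step 3: the size of the support.} Let $n_0=\lceil4C_1s\rceil$, and take $C$ so large that $n\ge s+2n_0+1$. We show by induction that all computed iterates satisfy
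\begin{equation}\label{size}
f(K)\le4\sum_{k=0}^{K-1}\frac{\|h^k\|^2}{t_{k+1}^2}\le n_0 .
\end{equation}
This is trivial for $K=0$. Suppose that it holds up to $K$ and that iteration $K+1$ is executed. Then $|U|\le n$ at iterations $1,\ldots,K$, so \eqref{sum} holds. Let
\[
Y=\{j\notin T_K:\ |x_j^{K+1}|\ge\tau_{K+1}\},
\]
so that $f(K+1)\le f(K)+|Y|$. If $Y'\subseteq Y$ and $|Y'|\le n_0+1$, then \eqref{wsmall} applies at iteration $K+1$ to $S\cup T_K\cup Y'$. It gives
\[
|Y'|\,t_{K+1}^2\le\|(h^K+w)_{Y'}\|^2\le4\|h^K\|^2 .
\]
By \eqref{sum}, $|Y'|\le n_0$. Thus $Y$ has no subset of size $n_0+1$, and we may take $Y'=Y$. Together with \eqref{sum}, this proves \eqref{size} for $K+1$.

\emph{Step 4: conclusion.} By \eqref{sum}, $\|h^k\|\le\sqrt{C_1s}\,t_{k+1}\le2\sqrt{C_1s}\,\omega^k\|x\|$. Once $\|h^k\|<\min_{j\in S}|x_j|$, we have $S\subseteq T_k$. Then $\|y-Au^k\|\le\|e\|\le\xi$, and the run ends. Finally, the output satisfies $\sqrt{1-\td}\,\|x-u\|\le\|A(x-u)\|\le2\xi$, and $1-\td\ge\eps/2$.
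\end{proof}

\section{Examples and comparisons}

This section applies the theorems to Gaussian matrices, and then constructs matrices that show their limits.

\subsection{Gaussian measurement matrices}

\begin{corollary}\label{gauss}
There are absolute constants $C,c>0$ such that the following holds. Let $A\in\mathbb{R}^{M\times N}$, $M\le N$, have independent standard Gaussian entries. Each statement below holds with probability at least $1-4e^{-cM}$, simultaneously for all $s$-sparse $x$ and $y=Ax$.
\begin{enumerate}
\item[(i)] If $M\ge Cs\ln(eN/s)$, rule \eqref{rule} with $\omega=0.999$ recovers $x$ in finitely many iterations.
\item[(ii)] If $M\ge CKs\ln(eN/s)$, then $f(k)=sk$ gives $\|x-u^k\|\le14\,(0.999)^k\|x\|$ for $k\le K$.
\item[(iii)] If $M\ge Cs^2\ln(eN/s)$, then $f(k)=k^2$ recovers $x$ in $O(s)$ iterations.
\end{enumerate}
\end{corollary}

\begin{proof}
We use \cite[Theorem 5.2]{BDDW}. Suppose that a random $M\times N$ matrix $Z$ satisfies $\Pr(|\|Zv\|^2-1|\ge t)\le2e^{-c(t)M}$, with $c(t)>0$, for all real unit vectors $v$ and all $t\in(0,1)$. Then its RIP constant of order $n$ is at most $1/4$ with probability at least $1-2e^{-cM}$, provided that $M\ge C'n\ln(eN/n)$. Here $c$ and $C'$ depend only on the function $c(\cdot)$.

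The hypothesis is standard for $Z=A/\sqrt M$. It holds for $Z=\sqrt{N/M}\,B$ by \cite[Lemma 2.2]{DG}, because $B^*B$ projects onto a uniformly distributed $M$-dimensional subspace. On the resulting event $\td_n,\tg_n\le1/4$, so \eqref{new} holds with $\eps=3/4$ for every $\chi\le2$. For this $\eps$ we have $\sqrt\rho<0.999$.

Statement (i) is now Theorem \ref{tuned}. Statements (ii) and (iii) follow from Theorem \ref{main}(a) with $d=s$. Take $k_0=0$ and $n=2Ks$ for (ii), and $k_0=s$, $K=(2l+1)s$ and $n=s+2K^2$ for (iii).
\end{proof}

\subsection{Sharpness of the convergence condition}

The matrices used for selection and for fitting can be prescribed independently on a fixed set of coordinates.

\begin{lemma}\label{embed}
Let $H_0,G_0$ be Hermitian $r\times r$ matrices with $H_0\succ0$ and $0\prec G_0\prec I$, and let $0<m<1$. For all large $p$ there is a matrix $A$ of full row rank, with $r+p$ columns, such that $H=A^*A$ and $G=A^*(AA^*)^{-1}A$ have the form
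\[
H=\begin{pmatrix}H_0&O(p^{-1/2})\\O(p^{-1/2})&I+o(1)\end{pmatrix},\qquad
G=\begin{pmatrix}G_0&O(p^{-1/2})\\O(p^{-1/2})&mI+o(1)\end{pmatrix}.
\]
The error terms are entrywise and uniform as $p\to\infty$. In particular, for each fixed $n$,
\[
\limsup_{p\to\infty}\td_n\le\|H_0-I\|,\qquad \limsup_{p\to\infty}\tg_n\le\|G_0/m-I\| .
\]
\end{lemma}

\begin{proof}
Let $\Psi$ consist of the first $r$ rows of the unitary $p\times p$ Fourier matrix. Form $\Phi$ by keeping each remaining row independently with probability $m$. Each entry of $\Phi^*\Phi$ is a sum of independent terms of modulus at most $1/p$, and the mean of $\Phi^*\Phi$ is $m(I-\Psi^*\Psi)$. By Hoeffding's inequality and a union bound, some choice of rows gives $\Phi^*\Phi=mI+O(\sqrt{\ln p/p})$ entrywise. Put
\[
W=\begin{pmatrix}G_0^{1/2}&(I-G_0)^{1/2}\Psi\\0&\Phi\end{pmatrix},\qquad
A=\begin{pmatrix}H_0^{1/2}G_0^{-1/2}&0\\0&m^{-1/2}I\end{pmatrix}W .
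\]
The rows of $W$ are an orthonormal basis of the row space of $A$, so $G=W^*W$. Multiplying out gives both block forms. Principal submatrices of size at most $n$ are within $o(1)$ in norm of those of $H_0\oplus I$ and $G_0\oplus mI$. This gives the last assertion.
\end{proof}

\begin{theorem}\label{sharp}
Let $\gamma,\delta\in(0,1)$ satisfy $\gamma^2+\delta^2>1$. Let $0<m\le1/(1+\gamma)$, $n\ge2$ and $\kappa>0$. There are a matrix $A$ with
\[
\tg_n\le\gamma,\qquad\td_n\le\delta,\qquad|\mu_n-m|\le\kappa,
\]
and a $2$-sparse unit vector $x$ with the following property. For $y=Ax$ and every $f$, whether prescribed or data dependent, $\|u^k\|\le\kappa$ as long as $f(1),\ldots,f(k)\le n$.
\end{theorem}

\begin{proof}
Choose $\phi\in(0,\pi/2)$ with $\cos\phi<\gamma$ and $\sin\phi<\delta$. Let $x=(\cos\phi,\sin\phi)$, extended by zeros. Let $O_1$ and $O_2$ be the reflections of $\mathbb{R}^2$ that map $x$ to $(1,0)$ and to $(0,1)$, respectively. Put
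\[
H_0=I-(\sin\phi)\,O_2,\qquad G_0=m\big(I-(\cos\phi)\,O_1\big).
\]
Their eigenvalues are $1\pm\sin\phi$ and $m(1\pm\cos\phi)$, and
\[
(H_0x)_2=0,\qquad (G_0x)_1=0 .
\]
Take $A$ from Lemma \ref{embed}. As $p\to\infty$, we have $\td_n\to\sin\phi$, $\tg_n\to\cos\phi$ and $\mu_n\to m$. The constants implied below do not depend on $p$, $T$ or $k$.

Let $|T|\le n$ with $1\notin T$, and let $u$ be the least squares solution on $T$. The normal equations $(Hu)_T=(Hx)_T$ have right side $O(p^{-1/2})$, so $\|u\|=O(p^{-1/2})$. Moreover $u_2=O(p^{-1})$. Indeed, either $2\notin T$, or the normal equation with index $2$ gives $H_{22}u_2=-\sum_{j\ge3}H_{2j}u_j$.

The next tuned vector is $z=Gx+(I-G)u$. Hence
\[
z_1=-G_{12}u_2-\sum_{j\ge3}G_{1j}u_j=O(p^{-1}),\qquad \max_{j\ge3}|z_j|=O(p^{-1/2}).
\]
Because $G$ is an orthogonal projection and $\|z-Gx\|\le\|u\|$,
\[
\sum_{j\ge3}|z_j|^2=\langle(G_0-G_0^2)x,x\rangle+o(1),
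\]
and the limit is positive. If fewer than $n$ indices $j\ge3$ had $|z_j|>|z_1|$, this sum would be $n\,O(p^{-1})+p\,O(p^{-2})=o(1)$. So, for large $p$, at least $n$ entries of $z$ exceed $z_1$ in modulus, and index $1$ is again not selected.

By induction from $T_0=\emptyset$, index $1$ is never selected and $\|u^k\|=O(p^{-1/2})$.
\end{proof}

Theorems \ref{main} and \ref{sharp} identify $\tg^2+\td^2=1$ as the boundary of the region where some $f$ guarantees recovery. For $\mu\le1/3$, Theorem \ref{tuned} reaches every point inside it with $O(s)$ indices, the constant depending on the distance to the boundary.

\subsection{Comparison with polynomial schedules}

The next result applies to the schedules $k$, $2k$, $4k$, $6k$ and $k^2$ tested in \cite{HLS}. It rests on the classical fact that triangular truncation of the matrix $(1/(j-i))$ costs a logarithmic factor.

\begin{theorem}\label{slow}
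Let $f$ be strictly increasing, with $f(k)-f(k-1)\le C_0f(k)^\alpha$ for some $C_0>0$ and $0\le\alpha<1$. For every $\kappa\in(0,1)$ there is $c>0$ such that the following holds for all large $s$ and every $n$. There are a matrix $A$ with $\tg_n,\td_n\le\kappa$ and a nonzero $s$-sparse $x$ such that, for $y=Ax$,
\[
T_k\cap S=\emptyset\qquad\text{whenever }f(k)\le cs\ln^2s .
\]
\end{theorem}

\begin{proof}
Put $\theta=\kappa/6$, $c=\theta^4(1-\alpha)^2/16$, $q=\lfloor cs\ln^2s\rfloor$ and $\eta=\theta/\sqrt q$. Let $S=\{q+1,\ldots,q+s\}$, and let $x$ equal $s^{-1/2}$ on $S$. Let $\mathbf 1,b\in\mathbb{R}^q$ have entries $1$ and $b_j=\theta/j$. Let $Z$ be the Hermitian $q\times q$ matrix with zero diagonal and $Z_{ji}=\sqrt{-1}/(j-i)$ for $j\neq i$. Hilbert's inequality \cite{MV} states that $\|Z\|\le\pi$. Choose $0<m<\eta/8$, and apply Lemma \ref{embed} to
\[
H_0=\begin{pmatrix}I&\eta\mathbf 1x_S^*\\\eta x_S\mathbf 1^*&I\end{pmatrix},\qquad
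G_0=m\begin{pmatrix}I+\theta Z&bx_S^*\\x_Sb^*&I\end{pmatrix}.
\]
Here $\|H_0-I\|=\theta$ and $\|G_0/m-I\|\le\pi\theta+\|b\|<5\theta$. So $\td_n,\tg_n\le\kappa$ for large $p$.

We show by induction that $T_k=\{1,\ldots,f(k)\}$ while $f(k)\le q$. Suppose that $T_{k-1}=\{1,\ldots,t\}$, where $t=f(k-1)$. Then $u=u^{k-1}$ equals $\eta$ on this set. On the first $q+s$ coordinates we have $x^k=u+G_0(x-u)$, and $\|G_0(x-u)\|\le4m<\eta/2$. The other entries of $x^k$ are $O(p^{-1/2})$. For large $p$, the first $t$ entries are therefore the largest. Furthermore,
\[
\frac{x^k_j}m=\frac\theta j-\sqrt{-1}\,\theta\eta\sum_{i=1}^t\frac1{j-i}\quad(t<j\le q),\qquad
\frac{x^k_j}m=\frac{1-\eta\sum_{i\le t}b_i}{\sqrt s}\quad(j\in S).
\]
The first expression has strictly decreasing modulus in $j$, and the second lies in $[0,s^{-1/2}]$. It remains to check that $|x^k_j|/m>s^{-1/2}$ for $j=f(k)$.

If $j<\theta\sqrt s$, the real part suffices. Otherwise, for large $s$,
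\[
\sum_{i=1}^t\frac1{j-i}\ge\ln\frac j{j-t}\ge(1-\alpha)\ln j-\ln C_0\ge\frac{1-\alpha}3\ln s .
\]
By the choice of $q$, the imaginary part then has modulus at least $\frac43s^{-1/2}$.
\end{proof}

For $\kappa\le1/4$ and $n$ large, rule \eqref{rule} recovers the same signals from the same measurements with $O(s)$ indices.

\section{Conclusions}

With a growing number of selected indices, the convergence of AdptNST+HT+$f$-FB is governed by the restricted condition numbers of $A$ and $(AA^*)^{-1/2}A$. The condition $2\gamma^2+\delta^2<1$ gives way to $\tg^2+\td^2<1$, and no point outside the closure of this region admits a guarantee. With rule \eqref{rule}, the number of Gaussian measurements covered by the theory falls from more than $0.29N$ to $O(s\ln(eN/s))$. The numerical constants in the rates have not been optimized. We have not determined whether $\chi_0$ can be replaced by $1$ in Theorem \ref{tuned} when $\mu>1/3$, or whether some schedule fixed in advance attains $O(s)$ indices under the same hypotheses.

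\end{document}
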